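# Distance-based Control of Vertex-Redundantly Globally Rigid Formations with One Virtual Coordinate, and an Obstruction for Wheels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which formations of single-integrator agents can be reached almost globally by a distance-based gradient law with virtual coordinates. Suppose that the desired formation in $\mathbb R^n$ is globally and infinitesimally rigid, and that its graph remains generically globally rigid when any one agent is removed. We show that one shared scalar virtual coordinate then suffices, in any dimension and for any number $N\ge n+2$ of agents. Every incorrect equilibrium is linearly unstable, and almost all trajectories converge exponentially to the desired shape. The same holds with one scalar per agent and communication between neighbors only. Both laws are designed offline from the desired shape.

The redundancy assumption cannot be omitted. For a nearly regular planar wheel with an odd number $m\ge5$ of rim agents, every coercive $C^2$ distance-based potential has an incorrect equilibrium that is not linearly unstable, however many virtual coordinates it uses. For coercive analytic potentials that prevent collisions between neighbors, almost global convergence fails on these wheels. If the gradient structure is given up, one centrally updated virtual coordinate suffices for every globally and infinitesimally rigid formation.

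## I. Introduction

The gradient law of [1] stabilizes an infinitesimally rigid formation without a common reference frame, but only locally. Almost global results are known for special graphs, such as triangulated Laman graphs [2]. Stable incorrect equilibria occur even for the complete graph on seven agents in the plane [3].

Park, Sun, Trinh, Anderson and Ahn [4] obtained almost global convergence for the planar $\mathcal K_4$ formation by adding one virtual coordinate to the potential. They asked how the technique extends to more agents and how many virtual coordinates it needs. The extension to complete graphs was given in [5]. The related work [3], [6] on sensor network localization led to the theorem of Yan and Zhao [7]: on a complete graph with equal weights, one extra coordinate per agent removes all incorrect second-order critical points.

These results use all inter-agent distances. They also treat the virtual coordinates as additional Euclidean dimensions. That is a difficulty on other graphs, since a formation that is uniquely determined in the plane can be flexible in a larger space. A recent planar law [8] works on any connected graph, but its potential involves edge directions and signed angles, and so it is not distance-based.

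In this paper, a potential may depend on the virtual coordinates in any way, while it depends on the positions only through the edge lengths. For a globally and infinitesimally rigid target, we prove the following.

- If the graph is vertex-redundantly globally rigid, a gradient law with a single virtual scalar converges almost globally (Theorem 1). It has a version with one scalar per agent and communication between neighbors only (Theorem 2). This covers planar graphs with $2N$ edges and targets that are not universally rigid.
- For nearly regular odd wheels other than $\mathcal K_4$, no coercive $C^2$ potential makes all incorrect equilibria linearly unstable, with any number of virtual coordinates (Theorem 3). The smallest of these is a regular pentagon with an agent at its center.
- A non-gradient law with one centrally updated virtual scalar converges almost globally without any redundancy assumption (Theorem 4).

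The closest impossibility result that we know is that of Belabbas [9], which concerns decentralized laws on a directed graph. Theorem 3 concerns undirected graphs, and it allows centralized potentials with any finite number of internal states.

Our construction relies on the super stable frameworks of Connelly, Gortler and Theran [10]. While the error is large, the virtual coordinate moves the set-points toward such a framework. Once the error is small, it brings them back to the target. Several ingredients are borrowed. Stress energy is due to Connelly [11] and is used for formation control in [12], [13]. Continuation is a familiar idea in distance geometry [14]. The rank argument in Lemma 5 is standard in low-rank optimization [15], and folding a wheel along its spokes appears in the hardness proof of [16].

Section II collects background, and Section III gives the control law and its analysis. Section IV treats wheels and the non-gradient law. Examples and conclusions are in Sections V and VI.

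## II. Background knowledge

We use the following notation.

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$: the Euclidean norm and inner product
- $\mathbf 1$: the vector of ones
- $\mathcal N_i$: the set of neighbors of agent $i$

### A. Formation graph and rigidity

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N\ge n+2$ agents, with dynamics $\dot p_i=u_i\in\mathbb R^n$. For a realization $p\in\mathbb R^{nN}$, put
$$x_{ij}(p)=\|p_i-p_j\|^2,\qquad x(p)=(x_{ij}(p))_{\{i,j\}\in\mathcal E},\qquad R(p)=\partial x/\partial p .$$

The framework $(\mathcal G,p)$ is *globally rigid* if $x(p')=x(p)$ implies that $p'\in\mathbb R^{nN}$ is congruent to $p$. It is *infinitesimally rigid* if $R(p)$ has rank $nN-n(n+1)/2$. In that case $p$ affinely spans $\mathbb R^n$, and $\ker R(p)$ is the tangent space $T(p)$ of the congruence class of $p$. We write *GIR* when both properties hold.

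A realization is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A graph is *globally rigid* if all its generic frameworks are. It is *vertex-redundantly globally rigid* if deleting any one vertex leaves a globally rigid graph. We use three standard facts.

- Generic frameworks of a globally rigid graph on at least $n+1$ vertices are GIR [17].
- Such a graph is complete if it has $n+1$ vertices, and $(n+1)$-connected if it has more [17], [18].
- A graph with a GIR framework is globally rigid [19], [20].

### B. Super stable frameworks

A framework $(\mathcal G,q)$ that affinely spans $\mathbb R^n$ is *super stable* if two conditions hold. First, no nonzero quadratic form vanishes on all its edge vectors. Second, there are real weights $\omega_{ij}$ such that
$$S(p)=\tfrac12\sum_{\{i,j\}\in\mathcal E}\omega_{ij}x_{ij}(p) \tag{1}$$
is nonnegative and vanishes exactly on the affine images $p_i=Aq_i+b$. Super stable frameworks are globally rigid [11].

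**Lemma 1** ([10, Theorem 2.10]). *If $\mathcal G$ is globally rigid, then a nonempty open set of its realizations is infinitesimally rigid and super stable.*

### C. Gradient laws with virtual coordinates

Let the virtual coordinates $z$ range over a finite-dimensional Riemannian manifold $Z$ without boundary. A *distance-based potential* is a $C^2$ function $V(p,z)$ such that
$$x(p)=x(p')\ \Longrightarrow\ V(p,z)=V(p',z).$$
It is *coercive* if its sublevel sets are compact modulo translations of $p$. Its gradient law is $(\dot p,\dot z)=-\nabla V$. The potential of [4] is of this type, with $Z=\mathbb R$.

An equilibrium is *incorrect* if $p$ is not congruent to the target $p^*$. A critical point is a *strict saddle* if its Hessian has a negative eigenvalue, that is, if it is linearly unstable. Otherwise it is a *second-order point*.

If all incorrect equilibria of a coercive distance-based potential are strict saddles, then $(\mathcal G,p^*)$ is globally rigid. Indeed, a global minimizer must be correct, and every realization with the same edge lengths gives another one.

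**Lemma 2.** *For a coercive real-analytic distance-based potential, every trajectory converges to an equilibrium. The initial conditions whose limit is a strict saddle form a set of measure zero.*

The first statement is Łojasiewicz's theorem [21], which applies because the centroid is constant. The second follows by covering the strict saddles with countably many neighborhoods from the center-stable manifold theorem [22].

## III. Formation with one virtual coordinate

### A. Equations of motion and control law

The virtual coordinate will move the set-points along a curve with the following property.

**Assumption 1.** There is a polynomial curve $q(s)$ of realizations such that $q(0)=p^*$, the framework $(\mathcal G,q(s))$ is GIR for every $s\in[0,1]$, and $(\mathcal G,q(1))$ is super stable.

**Lemma 3.** *Let $\mathcal G$ be vertex-redundantly globally rigid. Then almost all realizations are GIR. If $(\mathcal G,p^*)$ is GIR, then for almost every $q$ the whole segment from $p^*$ to $q$ is GIR. In particular, Assumption 1 holds with a straight segment.*

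*Proof.* The set $\mathcal B$ of realizations that are not GIR is semialgebraic. We claim that $\dim\mathcal B\le nN-2$.

Otherwise $\mathcal B$ contains a piece of a smooth hypersurface. At a point of this piece, some entry of the normal vector is nonzero, say an entry of agent $v$. The projection that forgets agent $v$ then maps $\mathcal B$ onto a set with nonempty interior. Hence some $r\in\mathcal B$ restricts to a generic, and therefore GIR, framework of $\mathcal G-v$.

Agent $v$ has at least $n+1$ neighbors. For $N=n+2$ this holds because every $\mathcal G-u$ is complete, and for $N>n+2$ because every $\mathcal G-u$ is $(n+1)$-connected. These neighbors affinely span $\mathbb R^n$. The distances to them determine $r_v$, and the vectors $r_v-r_j$, $j\in\mathcal N_v$, span $\mathbb R^n$. Thus $(\mathcal G,r)$ is GIR, a contradiction.

If the segment from $p^*\notin\mathcal B$ to $q$ meets $\mathcal B$, then
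$$q\in\{p^*+t(r-p^*): r\in\mathcal B,\ t\ge1\}.$$
This set has dimension at most $nN-1$. Since $\mathcal G$ is globally rigid, Lemma 1 provides a super stable $q$ outside it. ∎

For the rest of this section, let Assumption 1 hold, and let $S$ be the form (1) of $q(1)$. Define
$$e_{ij}=x_{ij}(p)-x_{ij}(q(s)),\qquad U(p,s)=\tfrac14\sum_{\{i,j\}\in\mathcal E}e_{ij}^2,\qquad g(s)=\exp(-Ms).$$
With positive constants $c$, $\Lambda$, $M$, to be chosen in that order, set
$$W(p,s)=g(s)\,[U(p,s)-c]+\Lambda g(1)\,s\,S(p),\qquad V(p,z)=W(p,\sin^2z). \tag{2}$$
This is a coercive analytic distance-based potential with $Z=\mathbb R/\pi\mathbb Z$. Writing $s=\sin^2z$, its gradient law is
$$\dot p_i=\sum_{j\in\mathcal N_i}\big[g(s)e_{ij}+\Lambda g(1)s\,\omega_{ij}\big](p_j-p_i),\qquad \dot z=-\sin(2z)\,\partial_sW, \tag{3}$$
where
$$\partial_sW=g(s)\big[M(c-U)+\partial_sU+\Lambda g(1-s)S\big]. \tag{4}$$
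The desired equilibrium set is
$$\mathcal P_{\rm d}=\{(p,0): p\text{ is congruent to }p^*\}.$$

**Remark 1.** Each $\dot p_i$ is a combination of relative positions with scalar coefficients, so the local frames need not share an orientation or a handedness. At $z=0$, (3) is the law of [1]. The virtual coordinate of [4] can also be read as moving set-points, since it replaces a squared desired distance $D^2$ by $D^2-z^2$. The update of $z$ in (3) uses a sum over all edges, a requirement removed in Section III-C.

### B. Stability analysis

Since $\mathcal G$ is connected, a bound on $x(p)$ bounds $p$ up to translation. We use this whenever we extract convergent subsequences.

**Lemma 4.** *There is $c>0$ with the following properties. Let $s\in[0,1]$ and $\rho\ge0$, and let $p$ be a critical point of $U(\cdot,s)+\rho S$.*

*(a) We have $\|x(p)\|\le\|x(q(s))\|$ and $2\rho S(p)\le\|x(q(s))\|^2$.*

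*(b) If $\rho=0$ or $s=1$, then either $U(p,s)=0$ or $U(p,s)>2c$.*

*Proof.* Pairing the gradient with $p$ gives
$$\|x(p)\|^2+2\rho S(p)=\langle x(p),x(q(s))\rangle .$$
Since $S\ge0$, part (a) follows.

Suppose that (b) fails for every $c$. Then there are critical points $p^k$, with parameters $(s_k,\rho_k)$ as in (b), such that $0<U(p^k,s_k)\to0$ and $s_k\to\bar s$. Apply an isometry to $p^k$ so that $h^k=p^k-q(s_k)$ has least norm. Then $h^k\perp T(q(s_k))$. Every limit point of $p^k$ has the edge lengths of $q(\bar s)$, and is congruent to it by global rigidity. Hence $h^k\to0$.

Infinitesimal rigidity along the curve gives $\gamma>0$ with $\|R(q(s_k))h^k\|\ge\gamma\|h^k\|$. The error vector is
$$e=R(q(s_k))h^k+x(h^k),$$
and $x(h^k)=O(\|h^k\|^2)$. For large $k$ we therefore have $\|x(h^k)\|\le\|e\|/2$, and
$$\langle\nabla_pU(p^k,s_k),h^k\rangle=\tfrac12\langle e,\,e+x(h^k)\rangle\ge\tfrac14\|e\|^2>0 .$$
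If $\rho_k>0$, then $s_k=1$. Since $q(1)$ lies in the kernel of $S$, we then have $\langle\nabla S(p^k),h^k\rangle=2S(h^k)\ge0$. Thus $p^k$ is not critical, a contradiction. ∎

The next lemma shows that there are no traps at the end $s=1$.

**Lemma 5.** *For all sufficiently large $\Lambda$, every second-order point of $U(\cdot,1)+\Lambda S$ is congruent to $q(1)$.*

*Proof.* Otherwise, by Lemma 4, there are $\Lambda_k\to\infty$ and second-order points $p^k\to\bar p$ with $U(p^k,1)>2c$ and $S(p^k)\to0$. Thus $\bar p$ belongs to the linear space $\mathcal L=\ker S$ of affine images of $q(1)$.

We have $S(p+u)=S(p)$ for $u\in\mathcal L$. Hence, in the directions of $\mathcal L$, the function $U(\cdot,1)$ has zero gradient and positive semidefinite Hessian at each $p^k$, and so also at $\bar p$. Write $\bar p_i=Aq_i(1)+b$ and $v_{ij}=q_i(1)-q_j(1)$. Then $A$ is a second-order point of
$$\psi(A)=\tfrac14\sum e_{ij}^2,\qquad e_{ij}=\|Av_{ij}\|^2-\|v_{ij}\|^2 .$$

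Put $Q=\sum e_{ij}v_{ij}v_{ij}^\top$. The first-order condition is $AQ=0$. If $A$ is invertible, then $Q=0$. If not, take a unit vector $a$ with $A^\top a=0$. For every $y\in\mathbb R^n$,
$$\psi(A+\varepsilon ay^\top)=\psi(A)+\tfrac12\varepsilon^2y^\top Qy+O(\varepsilon^4),$$
so $Q\succeq0$. In both cases
$$\sum e_{ij}^2=\operatorname{tr}(AQA^\top)-\operatorname{tr}Q\le0 .$$
Hence $U(\bar p,1)=0$, which contradicts $U(\bar p,1)\ge2c$. ∎

Fix such $c$ and $\Lambda$. We now determine which way the virtual coordinate is pushed when the agents are at rest.

**Lemma 6.** *For all sufficiently large $M$, every $(p,s)$ with $s\in[0,1]$ and $\nabla_pW=0$ satisfies one of the following:*

*(i) $U<c/2$ and $\partial_sW>0$;*

*(ii) $U>2c$ and $\partial_sW<0$.*

*Proof.* Such a $p$ is a critical point of $U(\cdot,s)+\rho S$, where
$$\rho=\Lambda s\exp(-M(1-s))\in[0,\Lambda].$$
Suppose that $U\in[c/2,2c]$ occurs for a sequence $M\to\infty$. By Lemma 4(a), a subsequence of $(p,s,\rho)$ converges. The limit is again a critical point with $U\in[c/2,2c]$, and it has $s=1$ or $\rho=0$. This contradicts Lemma 4(b). So $U\notin[c/2,2c]$ for large $M$.

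Lemma 4(a) also gives a bound $|\partial_sU|+\Lambda S\le B$ at these points, with $B$ independent of $M$. For $M>2B/c$, the sign of (4) is the sign of $c-U$. ∎

**Theorem 1.** *Let $(\mathcal G,p^*)$ be GIR and let $\mathcal G$ be vertex-redundantly globally rigid, or more generally let Assumption 1 hold. Choose $c$, $\Lambda$, $M$ as in Lemmas 4–6. Then every equilibrium of (3) outside $\mathcal P_{\rm d}$ is a strict saddle. For almost all initial conditions $(p(0),z(0))$, the agents converge exponentially to a formation congruent to $p^*$.*

*Proof.* At an equilibrium, Lemma 6 gives $\partial_sW\ne0$. Hence $\sin2z=0$ and $s\in\{0,1\}$. The mixed second derivatives of $V$ in $p$ and $z$ vanish there, and
$$\partial_z^2V=2\cos(2z)\,\partial_sW .$$
Suppose that the equilibrium is a second-order point.

If $s=1$, then $\partial_sW<0$, so $U>2c$. But $p$ is a second-order point of $U(\cdot,1)+\Lambda S$, which contradicts Lemma 5.

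If $s=0$, then $\partial_sW>0$, so $U<c/2$. Since $p$ is a critical point of $U(\cdot,0)$, Lemma 4(b) gives $U=0$. By global rigidity the equilibrium lies in $\mathcal P_{\rm d}$.

By Lemma 2, almost all trajectories converge to a point of $\mathcal P_{\rm d}$. There the Hessian has the diagonal blocks $\frac12R^\top R$ and $2\partial_sW>0$. Its kernel is the tangent space of $\mathcal P_{\rm d}$. This manifold of equilibria is therefore normally attracting, and the convergence is exponential. ∎

### C. Communication between neighbors only

The potential (2) is a sum $\sum f_{ij}(x_{ij}(p),z)$ of edge terms, where $s=\sin^2z$ and
$$f_{ij}(\xi,z)=g(s)\Big[\tfrac14\big(\xi-x_{ij}(q(s))\big)^2-\frac c{|\mathcal E|}\Big]+\tfrac12\Lambda g(1)s\,\omega_{ij}\xi .$$
Give each agent its own scalar $z_i$, and define
$$V_\kappa(p,\mathbf z)=\sum_{\{i,j\}\in\mathcal E}\Big[f_{ij}\Big(x_{ij}(p),\frac{z_i+z_j}2\Big)+\frac\kappa2(z_i-z_j)^2\Big]. \tag{5}$$
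For $\kappa>0$ this potential is analytic and coercive, with $Z=\mathbb R^N/\pi\mathbb Z\mathbf 1$. To follow its gradient, agent $i$ measures $p_j-p_i$ and receives $z_j$, for $j\in\mathcal N_i$ only.

**Theorem 2.** *Under the hypotheses of Theorem 1, its conclusions hold for the gradient law of (5) for all sufficiently large $\kappa$, with $\mathbf z=0$ in the definition of $\mathcal P_{\rm d}$.*

*Proof.* Let $L$ be the graph Laplacian, so that $V_\kappa=V_0+\frac\kappa2\mathbf z^\top L\mathbf z$. Each $f_{ij}$ is even in $z$. Hence $(p^*,0)$ is a critical point of $V_\kappa$, and its Hessian is block diagonal. The blocks are $\frac12R^\top R$ and $H+\kappa L$, where $H$ is independent of $\kappa$ and
$$\mathbf 1^\top H\mathbf 1=\partial_z^2V(p^*,0)>0 .$$
Since $\ker L=\mathbb R\mathbf 1$, we have $H+\kappa_0L\succ0$ for some $\kappa_0$. Taylor's formula gives
$$\langle\nabla V_\kappa(p^*+h,\mathbf z),(h,\mathbf z)\rangle>0 \tag{6}$$
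for $\kappa=\kappa_0$ and all small nonzero $(h,\mathbf z)$ with $h\perp T(p^*)$. Increasing $\kappa$ adds a nonnegative term. So (6) holds on the same neighborhood for all $\kappa\ge\kappa_0$.

Suppose that second-order points $(p^k,\mathbf z^k)\notin\mathcal P_{\rm d}$ exist for a sequence $\kappa_k\to\infty$. For $\xi\ge0$ we have $2\xi\,\partial_\xi f_{ij}\ge g(1)\xi^2-C\xi$, with $C$ independent of $z$. Pairing the $p$-gradient with $p^k$ therefore bounds $x(p^k)$. It follows that $\kappa_kL\mathbf z^k=-\nabla_{\mathbf z}V_0$ is bounded. After translations, shifts by multiples of $\pi\mathbf 1$ and passage to a subsequence,
$$(p^k,\mathbf z^k)\to(\bar p,\bar z\mathbf 1).$$

The coupling term is constant along all directions $(u,\zeta\mathbf 1)$, and $V_0(p,z\mathbf 1)=V(p,z)$. Restricting the first- and second-order conditions to these directions and taking limits shows that $(\bar p,\bar z)$ is a second-order point of $V$. By Theorem 1 it is a desired equilibrium.

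After isometries and a shift, we may thus write $p^k=p^*+h^k$ with $h^k\perp T(p^*)$ and $0\ne(h^k,\mathbf z^k)\to0$. This contradicts (6). Lemma 2 and the Hessian computed above complete the proof. ∎

## IV. Formations without vertex redundancy

### A. An obstruction for wheels

Let $n=2$ and $m=2\ell+1\ge5$. The wheel has a hub $0$ and rim agents $1,\dots,m$, indexed modulo $m$, with edges $\{0,i\}$ and $\{i,i+1\}$. By translation invariance we keep $p_0=0$. Define
$$\Theta=\Big\{\alpha\in\mathbb R^m:\ \sum_i\alpha_i=2\pi,\quad \sum_{i\in I}\alpha_i<\pi\text{ whenever }|I|=\ell\Big\}.$$

The indices other than $i$ split into two sets of size $\ell$. Hence $\alpha_i>0$ on $\Theta$, and $\alpha_i\ge0$ on its closure $\bar\Theta$. Also $\alpha_i<\pi$ on $\bar\Theta$. Indeed, since $\ell\ge2$, an entry equal to $\pi$ would force all other entries to vanish.

Let $\mathcal C^+$ consist of the realizations whose rim positions are nonzero and whose counterclockwise angles from $p_i$ to $p_{i+1}$ form a vector in $\Theta$. Let $\mathcal C^-$ be its mirror image, and put $\mathcal C=\mathcal C^+\cup\mathcal C^-$. This set is open and contains the regular wheel. Any two rim agents are at most $\ell$ steps apart, so there are signs $\sigma_{ik}$ such that
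$$\pm\,\sigma_{ik}\det(p_i,p_k)>0\quad\text{on }\mathcal C^\pm,\qquad i\ne k. \tag{7}$$

Every $p^*\in\mathcal C$ is GIR. It is infinitesimally rigid because it contains a spanning fan of nondegenerate triangles. A realization with the same edge lengths is obtained, up to rotation, by negating the angles in some index set $I$. After a reflection, $|I|\le\ell$. The new angle sum $2\pi-2\sum_{i\in I}\alpha_i$ lies in $(0,2\pi]$ and must be a multiple of $2\pi$. Hence $I$ is empty.

We call a distance-based potential *collision-avoiding* if it is defined only where all edge lengths are positive, and its sublevel sets in that domain are compact modulo translations.

**Theorem 3.** *Let $p^*\in\mathcal C$, and let $Z$ be any finite-dimensional manifold without boundary.*

*(a) Every coercive $C^2$ distance-based potential has an incorrect equilibrium with positive semidefinite Hessian.*

*(b) Every collision-avoiding distance-based potential has an incorrect local minimizer. If the potential is analytic, its gradient law fails to reach the desired shape from a nonempty open set of initial conditions.*

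*Proof.* Let $\mu$ be the minimum of $V$ over the closed set $\{(p,z):p\notin\mathcal C\}$. Then
$$V(p,z)<\mu\ \Longrightarrow\ p\in\mathcal C. \tag{8}$$
Choose a minimizer $(p^\circ,z^\circ)$ in that set, with $p^\circ$ not collinear if such a choice exists. Every realization outside $\mathcal C$ has an incorrect shape. We distinguish three cases.

*Case 1: no rim agent is at the hub.* If $p^\circ$ is outside the closure of $\mathcal C$, then (8) shows that $(p^\circ,z^\circ)$ is a local minimizer of $V$.

Otherwise, after a reflection, its angle vector lies in $\bar\Theta\setminus\Theta$. So the angles in some set $I$ sum to $\pi$, and so do the remaining angles. Each group contains an angle in $(0,\pi)$. Negate the angles in $I$ and keep the spoke lengths. The new angles sum to zero, so they define a realization $p'$ with $x(p')=x(p^\circ)$.

The numbers $\det(p'_i,p'_{i+1})$ take both strict signs. Hence $p'$ is outside the closure of $\mathcal C$. Since $V(p',z^\circ)=\mu$, the point $(p',z^\circ)$ is a local minimizer.

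*Case 2: some rim agent $k$ is at the hub, and $p^\circ$ is not collinear.* Choose linearly independent $p_i^\circ$ and $p_j^\circ$. By (7), only one of $\mathcal C^\pm$ meets a small neighborhood of $p^\circ$. After a reflection, it is $\mathcal C^+$.

Work in a chart of $Z$. Suppose that a direction $(u,\zeta)$ satisfies $V(p^\circ+\varepsilon u,z^\circ+\varepsilon\zeta)<\mu$ for all small $\varepsilon>0$. Apply (8) and (7), divide by $\varepsilon$, and let $\varepsilon\to0$. This gives
$$\sigma_{ik}\det(p_i^\circ,u_k)\ge0,\qquad \sigma_{jk}\det(p_j^\circ,u_k)\ge0. \tag{9}$$

The two linear functionals in (9) are independent, so their common solution set contains no open half-space. Hence $\nabla V(p^\circ,z^\circ)=0$.

The directions of negative curvature now satisfy (9). They form an open set that is symmetric under a change of sign, so both functionals vanish on this set. It must therefore be empty, and $(p^\circ,z^\circ)$ is a second-order point.

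*Case 3: some rim agent is at the hub, and $p^\circ$ is collinear.* Place $p^\circ$ on the horizontal axis. No realization on that axis is in $\mathcal C$. Thus $(p^\circ,z^\circ)$ minimizes $V$ with respect to the horizontal coordinates and $z$.

By reflection symmetry, $V$ is even in the vector $y$ of vertical coordinates. So the full gradient vanishes, and the Hessian has no mixed terms between $y$ and the other variables. It remains to exclude negative curvature in a direction $y$.

For such a direction, the realization $p_i^\circ+\varepsilon(0,y_i)$ lies in $\mathcal C$ for all small $\varepsilon>0$. Replacing $y$ by $-y$ if necessary, it lies in $\mathcal C^+$. As $\varepsilon\to0$, the spoke of agent $i$ becomes horizontal if $p_i^\circ\ne0$, and it is vertical if $p_i^\circ=0$.

The limiting angles form a vector in $\bar\Theta$ and are multiples of $\pi/2$. So exactly four of them equal $\pi/2$, and the others vanish. The rim agents with $p_i^\circ\ne0$ therefore form two arcs, separated by agents at the hub.

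Rotating one arc through $\pi/2$ about the hub preserves every edge length. The result is not collinear, and it is outside $\mathcal C$ because a rim agent is still at the hub. This contradicts the choice of $p^\circ$, and proves (a).

For a collision-avoiding potential, the same minimum is attained within its domain, and only Case 1 occurs. This gives an incorrect local minimizer. A local minimizer of an analytic function is Lyapunov stable for the gradient flow [23]. All trajectories that start close enough to it stay away from the desired shape, which proves (b). ∎

**Remark 2.** The proof does not assume that $V$ is a sum of edge terms. By Theorem 1, the targets in $\mathcal C$ violate Assumption 1, although they are GIR. The wheel with $m=3$ is $\mathcal K_4$, to which Theorem 1 applies.

### B. A non-gradient law

The obstruction disappears when the law need not descend a potential.

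**Theorem 4.** *For every GIR framework $(\mathcal G,p^*)$ in $\mathbb R^n$ there is a smooth law*
$$\dot p_i=\sum_{j\in\mathcal N_i}k_{ij}(x_{ij}(p),z)(p_j-p_i),\qquad \dot z=k_0(x(p),z),$$
*with $z$ on a circle, under which the agents converge to a formation congruent to $p^*$ for almost all initial conditions.*

*Proof.* Lemma 1 gives an infinitesimally rigid super stable $q$, with its form $S$. Center $q$ and $p^*$ at the origin, and put
$$U_0=\tfrac14\|x(p)-x(p^*)\|^2,\qquad U_1=\tfrac14\|x(p)-x(q)\|^2+\Lambda S .$$
By Lemma 5 for the constant curve $q$, we can choose $\Lambda$ so that all critical points of $U_1$ with $U_1>0$ are strict saddles. The case $\rho=0$ of Lemma 4(b) uses only the GIR property. So for some $c_0>0$, the function $U_0$ has no critical value in $(0,2c_0]$.

*Transfer from $q$ to $p^*$.* This step follows the idea of [24]. For an edge $a$, let $b_a\in\mathbb R^N$ be its incidence vector and let $L_a=b_ab_a^\top$. For adjacent edges $a,a'$, the matrices $L_a$, $[L_a,L_{a'}]$ and $[L_a,[L_a,L_{a'}]]$ have $b_ab_{a'}^\top$ in their span. Moreover,
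$$[b_ab_{a'}^\top,\ b_{a'}b_{a''}^\top]=2b_ab_{a''}^\top-(b_{a''}^\top b_a)L_{a'} .$$
Since $\mathcal G$ is connected, the $L_a$ generate the Lie algebra of all linear maps of $\mathbf 1^\perp$. By Chow's theorem, each such map with positive determinant is a finite product of matrices $\exp(tL_a)$. Because $N-1>n$, one of these maps sends the $n$ coordinate vectors of $q$ to those of $p^*$.

Realizing the factors by successive pulses gives smooth functions $w_{ij}$, supported in $(2,3)$, such that
$$\frac{dp_i}{dz}=\sum_{j\in\mathcal N_i}w_{ij}(z)(p_j-p_i)$$
carries $q$ to $p^*$. This transfer commutes with isometries. By compactness, it carries $\{U_1\le2c_1\}$ into $\{U_0\le c_0\}$ for some $c_1>0$.

*The law.* Let $z\in\mathbb R/4\mathbb Z$. Choose smooth functions $\beta_0,\beta_1,\chi$ with values in $[0,1]$ as follows. For $r=0,1$, the function $\beta_r$ equals $1$ near $z=r$ and is supported within distance $1/3$ of $r$. The function $\chi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set
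$$\dot p_i=-\beta_0\nabla_{p_i}U_0-\beta_1\nabla_{p_i}U_1+\sum_{j\in\mathcal N_i}w_{ij}(z)(p_j-p_i),$$
$$\dot z=1-\beta_0\,\chi(U_0/c_0)-\beta_1\big[1-\chi(U_1/c_1)\big].$$
Then $0\le\dot z\le1$. In each stage, $p$ follows a linear equation or descends a coercive function, so solutions exist for all $t\ge0$.

*Convergence.* Lift $z$ to $\mathbb R$. It can cross $[2/3,4/3]$ only if $U_1<2c_1$ at some time during the crossing, since otherwise $\dot z=1-\beta_1(z)$. This inequality persists until $z=2$. The transfer then runs at unit speed and gives $U_0\le c_0$. Afterwards $\dot z=1-\beta_0(z)$, so $z$ cannot pass $4$. The same holds in every period. Hence $z$ is bounded and has a limit.

At this limit $\beta_0=1$ or $\beta_1=1$. Thus $p$ eventually follows a time-rescaled gradient flow of $U_0$ or $U_1$ and converges to a critical point $p^\infty$, while $\dot z\to0$.

In the first case $U_0(p^\infty)\le2c_0$, so $p^\infty$ is congruent to $p^*$. In the second case $U_1(p^\infty)\ge c_1$, so $p^\infty$ is a strict saddle of $U_1$. Then at some integer time $p$ lies in the null set given by Lemma 2 for $U_1$. The flow maps are local diffeomorphisms, so the corresponding initial conditions have measure zero. ∎

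## V. Examples

*Highly connected graphs.* Every $n(n+1)$-connected graph is globally rigid in $\mathbb R^n$ [25]. Theorems 1 and 2 therefore apply to almost every target on any $(n(n+1)+1)$-connected graph.

One such graph in the plane is $\mathcal K_{7,7}$. Take a generic target with one part inside the unit circle and the other outside. Such targets are not universally rigid [26], as the following formulas show. For $\lambda$ slightly above $1$, send each inner point $a$ and each outer point $b$ to
$$\Big(\lambda a,\ \sqrt{(\lambda^2-1)(1-\|a\|^2)},\ 0\Big),\qquad \Big(b/\lambda,\ 0,\ \sqrt{(\lambda^2-1)(\|b\|^2/\lambda^2-1)}\Big).$$
All edge lengths are preserved, while the shape changes. Hence the usual potential, lifted to $\mathbb R^4$ with the same desired distances, has incorrect global minimizers. The law (3) reaches this target almost globally.

*Four neighbors per agent.* For $N\ge5$, join agent $i$ to $i\pm1$ and $i\pm2$ modulo $N$. Deleting an agent leaves a strip of triangles with an extra edge between its ends. This graph arises from $\mathcal K_4$ by edge splits, so it is globally rigid in the plane [27]. Our graph is thus vertex-redundantly globally rigid with only $2N$ edges; see also [28].

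Put $\varphi=2\pi/N$ and $q_j=(\cos j\varphi,\sin j\varphi)$, and take
$$\omega_{i,i+1}=2+2\cos\varphi,\qquad \omega_{i,i+2}=-1 .$$
The Laplacian with these weights has the eigenvalues
$$4(1-\cos k\varphi)(\cos\varphi-\cos k\varphi),\qquad k=0,\dots,N-1 .$$
They are nonnegative and vanish only for $k=0,1,N-1$. The framework also contains a spanning strip of nondegenerate triangles, so it is infinitesimally rigid and super stable. By Lemma 3 applied from $q$, the segment $q(s)=(1-s)p^*+sq$ satisfies Assumption 1 for almost every $p^*$.

## VI. Conclusion

One virtual coordinate gives an almost globally convergent distance-based gradient law for every GIR target on a vertex-redundantly globally rigid graph. Global rigidity alone is not enough. On nearly regular odd wheels with at least six agents, no number of virtual coordinates makes all incorrect equilibria of a coercive $C^2$ distance-based potential linearly unstable.

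Several questions remain. The constants $c$, $\Lambda$, $M$ and $\kappa$ come from compactness arguments, and we have no bounds on them or on the transient time. We have not shown that the virtual coordinate in Theorem 1 is necessary when arbitrary edge potentials are allowed. Theorem 3 also leaves open whether a degenerate potential that permits collisions can converge almost globally on a wheel.
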